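\documentclass[11pt]{article}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\remp}{R_{\rm emp}}
\newcommand{\rpop}{R_{\rm pop}}
\newcommand{\slack}{{\rm slack}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pt}[1]{\medskip\noindent\textbf{#1}\par\nopagebreak}
\title{\textbf{Tight Lower Bounds for Estimating and Certifying\\ the Risk of Uniformly Stable Algorithms}}
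\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With probability $1-\delta$, the training error of a uniformly $\gamma$-stable algorithm is within $\mathcal{O}\big(\gamma\ln\frac1\delta+\sqrt{\frac1n\ln\frac1\delta}\big)$ of its risk. This rate is known to be sharp for the training error. The known lower bounds leave open whether another use of the data, such as cross-validation or a data-dependent generalization bound, can guarantee a better rate. We prove that none can. For one simple $\gamma$-stable algorithm, every distribution-free upper confidence bound exceeds the risk by this order on most samples from some distribution, although the actual generalization gap on those samples is only $\mathcal{O}(\gamma+1/\sqrt n)$. We determine the optimal rate jointly in the stability, the confidence, the number of hypotheses and the size of a validation set. We also prove that the term $\gamma$ cannot be removed for the two standard stable algorithms, the Gibbs posterior and Tikhonov-regularized empirical risk minimization.
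\end{abstract}

\section{Introduction}

After training a model we would like to know its risk, preferably without setting data aside. Algorithmic stability was developed for this purpose \citep{devroye1979,kearns1999,bousquet2002}. It guarantees that the training error is close to the risk, and the size of their difference is by now well understood. But the training error is only one of the statistics available to us. It is biased, and the error bar that stability attaches to it is the same for every sample. We could instead cross-validate, measure how stable the algorithm is near the observed sample, or compute a PAC-Bayes bound. In this paper we ask whether any such method, known or yet to be found, has a better guarantee.

Let $S=(z_1,\dots,z_n)$ consist of i.i.d.\ points from an unknown distribution $P$ on a domain $\Zcal$. An algorithm $\Acal$ maps $S$ to a model $\Acal_S$. For a loss function $\ell$, the population risk and the training error are
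\[
\rpop(\Acal_S)=\E_{z\sim P}[\ell(\Acal_S,z)],\qquad
\remp(\Acal_S)=\frac1n\sum_{i=1}^n\ell(\Acal_S,z_i).
\]
The algorithm is (uniformly) \emph{$\gamma$-stable} if $|\ell(\Acal_S,z)-\ell(\Acal_{S'},z)|\le\gamma$ for all $z$ and all samples $S,S'$ that differ in one point.

We also allow a validation set $V$ of $m\ge0$ further points from $P$, which the algorithm does not see. The main case is $m=0$. A \emph{$\delta$-valid bound} for $\Acal$ is a possibly randomized function $\Bcal=\Bcal(S,V)$ such that
\[
\P\big(\rpop(\Acal_S)>\Bcal\big)\le\delta\qquad\text{for every }P.
\]
The bound may depend on $\Acal$, $\ell$ and $\delta$ in any way, and its computational cost is unrestricted. We measure how tight the best valid bound is on a typical sample:
\begin{equation}\label{eq:slack}
\slack_\delta(\Acal)=\inf\Big\{\varepsilon:\ \text{some $\delta$-valid $\Bcal$ has }\P\big(\Bcal-\rpop(\Acal_S)\le\varepsilon\big)\ge\tfrac12\text{ for every }P\Big\}.
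\end{equation}
If an estimator $\widehat R$ is within $\varepsilon$ of the risk with probability $1-\delta\ge\frac12$ for every $P$, then $\widehat R+\varepsilon$ is $\delta$-valid and $\slack_\delta(\Acal)\le2\varepsilon$. A lower bound on the slack therefore applies to all risk estimators as well as to all generalization bounds.

\begin{thm}[informal]\label{thm:informal}
Let $\delta\le1/20$ and $m=0$. The largest slack of a $\gamma$-stable algorithm with loss in $[0,1]$ is
\[
\Theta\bigg(\min\bigg\{1,\ \gamma\ln\frac1\delta+\sqrt{\frac{\ln(1/\delta)}{n}}\bigg\}\bigg).
\]
Thus the training error is a minimax optimal risk estimate at every such confidence level, up to a constant factor. At constant confidence, the worst case is already attained by the Gibbs posterior, and by Tikhonov regularization of a convex Lipschitz loss.
\end{thm}

\citet{gastpar2024b} asked which algorithms have tight generalization bounds, and showed that sufficiently stable ones do. Theorem~\ref{thm:informal} determines how much tightness uniform stability provides. To our knowledge, this was previously known only for bounds of the form training error plus a constant.

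\subsection{Review of upper and lower bounds}

The first general upper bound is due to \citet{bousquet2002}. It was improved by \citet{feldman2018,feldman2019} and by \citet{bousquet2020}, and the last factor of $\ln n$ was removed by \citet{nguyen2026a}. Their result states that for every $\gamma$-stable algorithm with loss in $[0,1]$, every $P$ and every $\delta\le1/20$, with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
|\rpop(\Acal_S)-\remp(\Acal_S)|\le C\bigg(\gamma\ln\frac1\delta+\sqrt{\frac{\ln(1/\delta)}{n}}\bigg),
\end{equation}
where $C$ is an absolute constant. We use \eqref{eq:upper} only to show that our lower bounds are tight.

\citet{liu2020} showed that \eqref{eq:upper} is sharp at constant confidence. \citet{dewasurendra2026} and \citet{nguyen2026b} showed that it is sharp at high confidence. These results exhibit a distribution on which the training error is far from the risk, and they make no claim about other statistics. In the example of \citet{liu2020}, for instance, the risk is the same for every sample. Moreover, a gap of $\gamma\ln(1/\delta)$ occurs only on rare samples. One could hope for a bound that recognizes those samples and is much tighter on the others. Theorem~\ref{thm:informal} rules this out.

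The closest lower bounds against arbitrary estimators are those of \citet{gastpar2024a,gastpar2024b}, which concern unstable algorithms in overparameterized problems. Multiplying the loss in such an example by $\gamma$ gives a lower bound of order $\gamma$ at constant confidence. That argument gives neither the dependence on $\delta$ nor a result for a standard stable algorithm.

\subsection{Other related works}

\citet{nachum2025} prove minimax lower bounds for the family of $k$-fold cross-validation estimators. \citet{nagarajan2019} and \citet{bartlett2021} prove limitations of uniform convergence and of model-dependent bounds. \citet{kuzborskij2018} study data-dependent refinements of stability.

Our first hard instance is a case of the winner's curse \citep{andrews2024}. Confidence intervals that are valid conditionally on a selection event are known to be long when the selection is a close call \citep{kivaranovic2021}, whereas we require only unconditional validity. Turning one extreme feature into a stable predictor by means of a ramp is the device of \citet{dewasurendra2026}. Using the winner's lead as a measure of stability goes back to private model selection \citep{thakurta2013}. The new ingredient is a pair of distributions, each defined up to relabeling, that cannot be told apart and that give different risks to a winner with a large lead.

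Our instance for Tikhonov regularization belongs to the line of lower bounds for stochastic convex optimization \citep{shalev2010,feldman2016}. Encoding the sample in the parameter and decoding it with a maximum appears in \citet{schliserman2024} and \citet{burla2026}. The first level of our encoding is the vote over orthogonal directions used by \citet{liu2020}, to which we add its tensor powers. The final step, in which a perfect fit may be either correct or lucky, follows \citet{gastpar2024a}.

\section{Preliminaries}

Throughout, $0<\delta\le1/20$ and $p=\ln(1/\delta)$, so that $p>2$. We read $p/m$ as $\infty$ when $m=0$. Numerical constants are chosen to be easy to check and are not optimized.

Most of the paper concerns the \emph{mixture problem with $N$ hypotheses}. A data point $z\in[0,1]^N$ lists the losses of the hypotheses, a model is a probability vector $w\in\R^N$, and $\ell(w,z)=\ip{w}{z}$. We view $S$ as a matrix with $n$ rows. We write $T_j$ for the sum of its $j$th column, and call the first index $J$ that minimizes $T_j$ the \emph{winner}.

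We start by comparing two coins. For $0<\rho\le1/5$ and real $s$, let
\[
\Lambda_k(s)=(1+2\rho)^s(1-2\rho)^{k-s}.
\]
This is the likelihood ratio of bias $\frac12+\rho$ to bias $\frac12$ on $k$ tosses with $s$ ones. We have
\begin{equation}\label{eq:lr}
\ln\Lambda_k(s)=\kappa\Big(s-\frac k2\Big)+\frac k2\ln(1-4\rho^2),\qquad
0<\kappa:=\ln\frac{1+2\rho}{1-2\rho}\le5\rho,
\end{equation}
and the last term of $\ln\Lambda_k(s)$ is at least $-3\rho^2k$. Consequently,
\begin{equation}\label{eq:lrsmall}
\rho^2k\le10^{-8}p\ \text{ and }\ s\ge\frac k2-2\sqrt k
\quad\Longrightarrow\quad
\ln\Lambda_k(s)\ge-10\rho\sqrt k-3\rho^2k\ge-\frac p{200}.
\end{equation}
By Hoeffding's inequality, a fair coin violates the condition on $s$ with probability at most $e^{-8}<0.001$.

\begin{lem}[sampling error]\label{lem:sampling}
Every algorithm for the mixture problem satisfies
\[
\slack_\delta(\Acal)\ge10^{-4}\min\big\{1,\sqrt{p/(n+m)}\big\}.
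\]
\end{lem}

\begin{proof}
Call the right side $\rho$. Let all coordinates of $z$ equal a single coin toss of bias $\mu$, so that every model has risk $\mu$. By \eqref{eq:lrsmall} with $k=n+m$, every $\delta$-valid $\Bcal$ satisfies
\[
\P_{\mu=1/2}\big(\Bcal<\tfrac12+\rho\big)\le e^{-8}+e^{p/200}\,\P_{\mu=1/2+\rho}\big(\Bcal<\tfrac12+\rho\big)\le e^{-8}+\delta^{0.995}<\tfrac12.\qedhere
\]
\end{proof}

Next we describe the smallest of many binomial variables. Let $b$ and $\Phi$ be the mass function and the distribution function of ${\rm Bin}(n,\frac12)$.

\begin{lem}[minimum of binomials]\label{lem:min}
Let $0<a\le1/100$. There are an integer $1\le K\le e^{29a^2n}$ and a closed interval $I\subset[\frac n2-2an-2\sqrt n,\ \frac n2+2\sqrt n]$ of length at most $18/a$ with the following property. If $X_1,\dots,X_K$ are independent ${\rm Bin}(n,\frac12)$ variables and $X$ is their minimum, then $\P(X\notin I)\le0.002$, and for every integer $r\ge1$,
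\begin{align}
\E\big[(\#\{j:X_j<X+r\}-1)\,\one_{X\in I}\big]&\le e^{27ar}-1,\label{eq:rivals}\\
\E\big[K\,\Phi(X+r-1)\,\one_{X\in I}\big]&\le e^{27ar}.\label{eq:mass}
\end{align}
\end{lem}

\begin{proof}
If $a^2n<18$, take $K=1$ and $I=[\frac n2-2\sqrt n,\frac n2+2\sqrt n]$. Then $I$ has length $4\sqrt n\le18/a$, we have $\P(X\notin I)\le2e^{-8}$, and \eqref{eq:rivals} and \eqref{eq:mass} are trivial. From now on assume $an\ge18/a$.

The ratio $b(s+1)/b(s)=(n-s)/(s+1)$ decreases in $s$. For $s\le\frac n2-\frac{an}2$ it is at least $\frac{1+a}{1-a/2}\ge e^a$. Summing over $s$ gives
\begin{equation}\label{eq:fast}
\Phi(s+1)\ge e^a\,\Phi(s)\qquad\text{for integers }s\le\tfrac n2-\tfrac{an}2.
\end{equation}
For $s\ge\frac n2-2an$ the ratio is at most $\frac{1+4a}{1-4a}\le e^{9a}$. So if $s\ge\frac n2-2an+\frac1a$ and $1\le i\le\lceil\frac1{9a}\rceil$, then $b(s+1-i)\ge e^{-1.09}\,b(s+1)\ge b(s+1)/3$. Summing over $i$ gives $b(s+1)\le27a\,\Phi(s)$, and hence
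\begin{equation}\label{eq:slow}
\Phi(s+1)\le e^{27a}\,\Phi(s)\qquad\text{for integers }s\ge\tfrac n2-2an+\tfrac1a.
\end{equation}

Put $s_0=\lfloor\frac n2-an\rfloor$, $h=\lceil8/a\rceil\le9/a$, $I=[s_0-h,s_0+h]$ and $K=\lceil1/\Phi(s_0)\rceil\ge2$. Since $an\ge18/a$, every integer in $[s_0-h-1,s_0+h]$ lies in the ranges of both \eqref{eq:fast} and \eqref{eq:slow}. In particular $I$ has the stated location and length. Applying \eqref{eq:slow} from $s_0$ up to $\lceil n/2\rceil$ gives $K\le2/\Phi(s_0)\le4e^{27a(an+2)}\le e^{29a^2n}$. By \eqref{eq:fast},
\[
\P(X\notin I)\le K\Phi(s_0-h)+e^{-K\Phi(s_0+h)}\le2e^{-8}+e^{-e^8}\le0.002.
\]

Finally, realize $X_j$ as $\min\{s:\Phi(s)\ge\xi_j\}$ for independent uniform variables $\xi_j\in(0,1)$, and let $\xi=\min_j\xi_j$. Then $\Phi(X-1)<\xi$. On the event $X\in I$, inequality \eqref{eq:slow} therefore gives $\Phi(X+r-1)\le e^{27ar}\xi$. As $\E[\xi]=1/(K+1)$, this proves \eqref{eq:mass}. Given $\xi$, the other $K-1$ variables are uniform on $(\xi,1)$, and $X_j<X+r$ holds exactly when $\xi_j\le\Phi(X+r-1)$. Thus the left side of \eqref{eq:rivals} is at most
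\[
(K-1)(e^{27ar}-1)\,\E\Big[\frac{\xi}{1-\xi}\Big]=e^{27ar}-1.\qedhere
\]
\end{proof}

Lemma~\ref{lem:min} says that, for a suitable number of competitors, the winning score can be predicted to within $\mathcal{O}(1/a)$ while the winner usually leads by $\Omega(1/a)$. Our construction needs both properties at the same scale.

\section{Main Results}

For the mixture problem with $N\ge2$ hypotheses and $m$ validation points, define
\[
\varepsilon(x)=\min\bigg\{1,\ \ \sqrt{\frac pm},\ \ \sqrt{\frac pn}+x,\ \ \sqrt{\frac pn}+\sqrt{\frac{\ln N}{n}}\bigg\}.
\]
In this section $c$ and $C$ denote positive absolute constants.

\subsection{General stable algorithms}

The \emph{margin algorithm} trusts the winner in proportion to its lead, and spreads the remaining weight uniformly:
\begin{equation}\label{eq:margin}
\alpha_j=\min\Big\{1,\ \frac\gamma2\Big(\min_{i\ne j}T_i-T_j\Big)_+\Big\},\qquad
w_j=\alpha_j+\frac1N\Big(1-\sum_i\alpha_i\Big).
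\end{equation}
Its definition does not involve $\delta$ or $m$.

\begin{thm}[optimal slack]\label{thm:main}
Let $n\ge1$, $m\ge0$, $N\ge2$, $\gamma>0$ and $\delta\le1/20$. Every $\gamma$-stable algorithm for the mixture problem has $\slack_\delta(\Acal)\le C\,\varepsilon(\gamma p)$. The margin algorithm is $\gamma$-stable and has $\slack_\delta(\Acal)\ge c\,\varepsilon(\gamma p)$.
\end{thm}

The four terms of $\varepsilon(\gamma p)$ are the trivial bound, the validation bound, the stability bound and the union bound. So no way of combining these sources of information improves the order of the best single one. Taking $m=0$ and $N\ge e^n$ gives the rate in Theorem~\ref{thm:informal}.

The lower bound rests on the following proposition, which applies to any algorithm. For $G\subset[d]$, let $P_G$ be the distribution on $\{0,1\}^d$ with independent coordinates, of mean $\frac12$ for $j\in G$ and of mean $\frac12+\rho$ for $j\notin G$. We call the columns in $G$ \emph{good} and the others \emph{bad}. Write $R_G(w)=\E_{z\sim P_G}\ip{w}{z}$, and write $\P_G$ for probability when $S$ and $V$ are drawn from $P_G$.

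\begin{prop}[a clear winner cannot be certified]\label{prop:key}
Let $\sqrt{p/n}\le\rho\le10^{-9}\min\{1,\sqrt{p/m}\}$. There is an integer $1\le d\le\exp(10^{10}\rho^2n)$ for which the following holds. Let $w=w(S)\in[0,1]^d$ be any function of the sample, and let $\Bcal$ satisfy $\P_G(\Bcal<R_G(w))\le\delta$ for all $G\subset[d]$. Then for some $G$, with $\P_G$-probability greater than $1/2$, all of the following hold:
\begin{enumerate}
\item[(a)] $J\in G$ and $|T_J/n-\frac12|\le4\cdot10^4\rho/p+2/\sqrt n$;
\item[(b)] $T_j-T_J\ge10^{-9}p/\rho$ for every $j\ne J$;
\item[(c)] $\sum_{j\ne J}\exp\big(-10^6\rho\,(T_j-T_J)\big)\le300$;
\item[(d)] $\Bcal\ge R_G(w)+\rho\,w_J$.
\end{enumerate}
\end{prop}

\begin{proof}
The plan is to hide $K$ good columns among as many bad columns as we can add without disturbing the winner's lead, which is of order $p/\rho$. A bad column then comes within this distance of the winner fairly often. Each further unit of luck costs it a factor $e^{-\mathcal{O}(\rho)}$ in likelihood ratio, so it can take the winner's place at a total cost of $e^{-\mathcal{O}(p)}$. A valid bound cannot ignore a possibility this likely, and must treat the winner as bad.

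\pt{Part 1: choose the number of columns}
Set
\[
a=2\cdot10^4\rho/p,\qquad M=\lfloor10^{-4}/a\rfloor.
\]
Then $a\le10^4\rho\le10^{-5}$, so $M\ge10$ and $M\ge10^{-9}p/\rho$. Take $K$ and $I$ from Lemma~\ref{lem:min}, let $t$ be the right endpoint of $I$, and put
\[
K'=\Big\lfloor\frac{K}{4\Lambda_n(t+M)}\Big\rfloor,\qquad d=K+K'.
\]
By \eqref{eq:lr} and $\rho\sqrt n\ge1$,
\[
-\ln\Lambda_n(t+M)\le5\rho(2an+2\sqrt n)+3\rho^2n\le(10^5+13)\rho^2n.
\]
Together with $\ln K\le29\cdot10^8\rho^2n$, this gives $d\le\exp(10^{10}\rho^2n)$.

\pt{Part 2: the winner is good and has a clear lead}
Fix $G$ with $|G|=K$, and let $X=\min_{j\in G}T_j$. For an integer $r\ge1$, let
\[
Y_r=\#\{j\in[d]:T_j<X+r\}-1.
\]
A bad column is independent of $X$, and since $\Lambda_n$ is increasing it satisfies $\P_G(T_j\le s)\le\Lambda_n(s)\Phi(s)$. We count the good columns by \eqref{eq:rivals} and the $K'$ bad columns by \eqref{eq:mass}. Using $K'\Lambda_n(t+r)\le\frac K4e^{\kappa(r-M)}$, we get
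\begin{equation}\label{eq:count}
\E[Y_r\one_{X\in I}]\le e^{27ar}-1+\tfrac14e^{\kappa(r-M)}e^{27ar}.
\end{equation}
For $r=M$ we have $27ar\le0.0027$, and the right side is at most $0.254$. So the event $E'=\{X\in I,\ Y_M=0\}$ has probability at least $0.744$. On $E'$ the winner is good, $T_J=X\in I$, and the lead is at least $M$. This gives (a) and (b).

For (c), put $\beta=10^6\rho\le10^{-3}$, and note that $27a+\kappa\le\beta/2$. On $E'$ the sum in (c) equals
\[
H=(1-e^{-\beta})\sum_{r\ge0}e^{-\beta r}\,Y_{r+1}.
\]
By \eqref{eq:count}, $\E[Y_{r+1}\one_{X\in I}]\le\frac54e^{\beta(r+1)/2}$, and so $\E[H\one_{E'}]\le\frac54(e^{\beta/2}+1)\le3$. By Markov's inequality, the probability that $E'$ holds and (c) fails is at most $0.01$.

Let $V_J$ be the sum of column $J$ in the validation set. Given a training sample in $E'$, it has law ${\rm Bin}(m,\frac12)$. Let $E_G$ be the event that $E'$ and (c) hold and that $V_J\ge\frac m2-2\sqrt m$. We have shown that
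\begin{equation}\label{eq:typical}
\P_G(E_G)\ge0.744-0.01-0.001>0.73.
\end{equation}

\pt{Part 3: make the winner bad}
Let $F_G$ be the event that $E_G$ holds and (d) fails. For $j\in G$, the likelihood ratio of the data under $P_{G\setminus\{j\}}$ to that under $P_G$ is $\Lambda_n(T_j)\Lambda_m(V_j)$. On $E_G\cap\{J=j\}$ we have $t+M-T_j\le19/a$, and $19\kappa/a\le p/200$. Hence, by \eqref{eq:lr} and \eqref{eq:lrsmall}, the ratio on this event is at least
\[
\Lambda_*=\Lambda_n(t+M)\,e^{-p/100}.
\]
Moreover, $R_{G\setminus\{j\}}(w)=R_G(w)+\rho\,w_j$. It follows that
\[
\P_G(F_G,\ J=j)\le\Lambda_*^{-1}\,\P_{G\setminus\{j\}}\big(J=j,\ \Bcal<R_{G\setminus\{j\}}(w)\big).
\]
Sum this over all $G$ of size $K$ and all $j\in G$, and group the terms by $G'=G\setminus\{j\}$. For a fixed $G'$ the events $\{J=j\}$ are disjoint, so each $G'$ contributes at most $\delta/\Lambda_*$. Therefore
\[
\binom dK^{-1}\sum_{|G|=K}\P_G(F_G)\le\frac{\binom d{K-1}}{\binom dK}\cdot\frac\delta{\Lambda_*}
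=\frac K{K'+1}\cdot\frac\delta{\Lambda_*}\le4\delta e^{p/100}=4\delta^{0.99}\le0.21.
\]
Some $G$ thus has $\P_G(F_G)\le0.21$. By \eqref{eq:typical}, (a)--(d) hold for this $G$ with probability at least $0.52$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound collects known estimates. For the lower bound we check that the lead in Proposition~\ref{prop:key} makes the margin algorithm put all its weight on the winner.

\pt{Part 1: the upper bound}
The risk always lies in $[0,1]$. Each of the following statements holds with probability at least $1-\delta$. The validation error is within $C\sqrt{p/m}$ of the risk, by Hoeffding's inequality. The training error is within $C(\gamma p+\sqrt{p/n})$ of the risk, by \eqref{eq:upper}. It is also within $C\sqrt{(p+\ln N)/n}$, by Hoeffding's inequality and a union bound over the columns. Choose the estimate with the smallest radius and apply the observation after \eqref{eq:slack}.

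\pt{Part 2: the margin algorithm is stable}
Let $\bar z$ be the average of the coordinates of $z$. The loss equals $\bar z+\sum_j\alpha_j(z_j-\bar z)$, so it suffices to show $\|\alpha-\alpha'\|_1\le\gamma$ for two samples that differ in one point. Each difference $T_i-T_j$ changes by at most $2$, so each $\alpha_j$ changes by at most $\gamma$. Each of $\alpha$ and $\alpha'$ has at most one nonzero entry. The only case left is that these entries sit at different indices $j$ and $j'$, and then
\[
\|\alpha-\alpha'\|_1=\alpha_j+\alpha'_{j'}\le\frac\gamma2\big((T_{j'}-T_j)+(T'_j-T'_{j'})\big)\le\gamma.
\]

\pt{Part 3: the lower bound}
Let
\[
\varepsilon_1=\min\Big\{1,\sqrt{\tfrac pm},\sqrt{\tfrac pn}\Big\},\qquad
\varepsilon_2=\min\Big\{1,\sqrt{\tfrac pm},\ \gamma p,\ \sqrt{\tfrac{\ln N}n}\Big\},\qquad
\rho=10^{-10}\varepsilon_2.
\]
Then $\varepsilon(\gamma p)\le\varepsilon_1+\varepsilon_2$, and Lemma~\ref{lem:sampling} shows that the slack is at least $c\,\varepsilon_1$. It remains to show that it is at least $c\rho$. If $\rho<\sqrt{p/n}$, then $\rho\le\varepsilon_1$ and we are done. Otherwise Proposition~\ref{prop:key} applies, with $d\le N$.

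Extend each $P_G$ to $[0,1]^N$ by setting the last $N-d$ coordinates to $1$. Given a $\delta$-valid bound $\Bcal$, apply the proposition to $(w_1,\dots,w_d)$ and to $\Bcal-\sum_{j>d}w_j$. Consider the event (a)--(d). By (a), $T_J\le3n/4$, so the added columns trail the winner by at least $n/4\ge10^{-9}p/\rho$. With (b), the winner leads all other columns by at least $10^{-9}p/\rho\ge2/\gamma$. Hence $w_J=1$, and (d) says that $\Bcal-\rpop(\Acal_S)\ge\rho$. This event has probability greater than $1/2$, so the slack is at least $\rho$.
\end{proof}

\begin{rem}
On the event used in Part 3, the generalization gap is $\frac12-T_J/n$. By (a) its absolute value is at most $\gamma+2/\sqrt n$. In Lemma~\ref{lem:sampling} the gap is at most $2/\sqrt n$ in absolute value except with probability $2e^{-8}$. So the dependence on $\delta$ is paid on ordinary samples, where the training error is in fact accurate to $\mathcal{O}(\gamma+1/\sqrt n)$.
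\end{rem}

\begin{cor}[arbitrary estimators]\label{cor:est}
Let $m=0$, $N\ge e^n$ and $\gamma\le1$, and let $\Acal$ be the margin algorithm. For every estimator $\widehat R=\widehat R(S)$ and every $\delta\le1/20$, there is a distribution under which
\[
\P\Big(|\widehat R-\rpop(\Acal_S)|>c\min\big\{1,\ \gamma p+\sqrt{p/n}\big\}\Big)>\delta.
\]
In particular, $\sup_P\E\big[(\widehat R-\rpop(\Acal_S))^2\big]\ge c\,(\gamma^2+1/n)$.
\end{cor}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and the observation after \eqref{eq:slack}. The second follows from the first with $\delta=1/20$.
\end{proof}

\subsection{The Gibbs posterior}

The Gibbs posterior, or entropy-regularized empirical risk minimizer, outputs $w_j\propto e^{-\gamma T_j}$. It is $\gamma$-stable: as $T$ moves linearly to $T'$, the derivative of $\ip wz$ is $-\gamma$ times the covariance of $z_j$ and $T'_j-T_j$ under $w$, and this covariance is at most $1$ in absolute value. For this algorithm the factor $p$ disappears, but the term $\gamma$ remains.

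\begin{thm}[Gibbs posterior]\label{thm:gibbs}
Let $n\ge1$, $m\ge0$, $N\ge2$, $\gamma>0$ and $\delta\le1/20$. The Gibbs posterior satisfies $c\,\varepsilon(\gamma)\le\slack_\delta(\Acal)\le C\,\varepsilon(\gamma)$.
\end{thm}

\begin{proof}
The upper bound is the localization argument of \citet{catoni2007} and \citet{lever2013}, which we include for completeness. The lower bound uses property (c) of Proposition~\ref{prop:key}.

\pt{Part 1: the upper bound}
Let $\mu_j=\E[z_j]$ and $g_j=\mu_j-T_j/n$, and define a probability vector by $\pi_j\propto e^{-\gamma n\mu_j}$. The function $\psi(\tau)=\ln\sum_j\pi_je^{\tau g_j}$ is convex, $\psi(0)=0$, and $\rpop(\Acal_S)-\remp(\Acal_S)=\psi'(\gamma n)$. Fix $\tau=2\gamma n+\sqrt{np}$. Hoeffding's lemma gives $\E[e^{\psi(\tau)}]\le e^{\tau^2/(8n)}$. By Markov's and Hoeffding's inequalities, with probability at least $1-\delta$,
\[
\psi(\tau)\le\frac{\tau^2}{8n}+2p,\qquad\psi'(0)=\ip\pi g\ge-\sqrt{\frac pn}.
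\]
Convexity gives $\psi'(\gamma n)\ge\psi'(0)$ and $\psi(\tau)\ge\gamma n\,\psi'(0)+(\tau-\gamma n)\,\psi'(\gamma n)$. Therefore $|\psi'(\gamma n)|\le\gamma+4\sqrt{p/n}$. The other three terms of $\varepsilon(\gamma)$ are obtained as in Theorem~\ref{thm:main}.

\pt{Part 2: the lower bound}
Let $\rho=10^{-10}\min\{1,\sqrt{p/m},\gamma,\sqrt{(\ln N)/n}\}$. As in the proof of Theorem~\ref{thm:main}, it suffices to show that the slack is at least $c\rho$ when $\rho\ge\sqrt{p/n}$. In that case Proposition~\ref{prop:key} applies with $d\le N$.

This time we embed $\{0,1\}^d$ in $[0,1]^N$ by repeating each coordinate $\lfloor N/d\rfloor$ or $\lceil N/d\rceil$ times. Let $w_j$ be the total Gibbs weight of the copies of column $j$. The multiplicities differ by a factor of at most $2$, and $\gamma\ge10^6\rho$. So (c) gives $w_J\ge1/601$, and (d) gives $\Bcal-\rpop(\Acal_S)\ge\rho/601$ with probability greater than $1/2$.
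\end{proof}

\subsection{Tikhonov regularization}

Now let $\ell(\cdot,z)$ be convex and $1$-Lipschitz on a Euclidean unit ball, with $|\ell|\le2$, and let $m=0$. The algorithm
\begin{equation}\label{eq:tik}
\Acal_S=\mathop{\rm argmin}_{\|w\|\le1}\ \remp(w)+\frac\lambda2\|w\|^2
\end{equation}
is $\mathcal{O}(1/(\lambda n))$-stable \citep{bousquet2002,shalev2010}.

\begin{thm}[Tikhonov regularization]\label{thm:tik}
Let $n\ge1$, $0<\lambda\le1/\sqrt n$ and $\gamma=\min\{1,1/(\lambda n)\}$. There is a finite-dimensional problem of the above form for which the algorithm \eqref{eq:tik} has $\slack_\delta(\Acal)\ge\gamma/256$ for every $\delta\le1/20$.
\end{thm}

At $\delta=1/20$, the worst-case slack of \eqref{eq:tik} over such problems is therefore $\Theta(\min\{1,\frac1{\lambda n}+\frac1{\sqrt n}\})$ for every $\lambda>0$. The upper bound is \eqref{eq:upper} after rescaling the loss. The lower bound $c/\sqrt n$ follows from the proof of Lemma~\ref{lem:sampling} with the loss $\ell(w,z)=z\in\{0,1\}$.

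\begin{proof}
Here we cannot choose the algorithm, so we design the loss. Its first part makes the minimizer put weight of order $\gamma$ on a coordinate that belongs to the observed sample alone. Its second part lets this coordinate bet on a column that has no training error.

Let $N=\lceil2^n/4\rceil$ and $\Zcal=[256n^2]\times\{0,1\}^N$. The first component of a point is a tag, which only serves to make the sample points distinct. The letter $Q$ ranges over the $n$-element subsets of $\Zcal$, and we identify a sample of distinct points with such a subset.

\pt{Part 1: encode the sample}
In $\R^{\Zcal}$, let $u_Q=n^{-1/2}\sum_{z\in Q}e_z$. For $z\in Q$, the vector $v=e_z-u_Q/\sqrt n$ is orthogonal to $u_Q$ and has norm at most $1$. Define
\[
v_k(Q,z)=\frac1{\sqrt k}\sum_{i=1}^ku_Q^{\otimes(i-1)}\otimes v\otimes u_Q^{\otimes(k-i)}.
\]
The summands are orthogonal, so $\|v_k(Q,z)\|\le1$. Also $\sum_{z\in Q}v_k(Q,z)=0$. If $S$ is an $n$-element set containing $z$ and $q=|Q\cap S|/n$, then $\ip{u_Q}{u_S}=q$ and $\ip v{u_S}=(1-q)/\sqrt n$. Hence
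\begin{equation}\label{eq:tensor}
\ip{u_Q^{\otimes k}}{u_S^{\otimes k}}=q^k,\qquad
\ip{v_k(Q,z)}{u_S^{\otimes k}}=\sqrt{k/n}\;q^{k-1}(1-q).
\end{equation}

Let $L=\lfloor\gamma^2n\rfloor$. Since $\gamma^2n\ge1$, we have $\gamma^2n/2\le L\le n$. With $\sigma=1/16$, define positive numbers by
\[
c_k^2=\frac{\sigma^2}{2\sqrt{kL}},\qquad h_k=\frac{2\lambda\sigma^2}{c_k}\sqrt{\frac nk}\qquad(1\le k\le L),\qquad c_*=\frac{\sigma\gamma}2.
\]
From $\sum_{k\le L}k^{-1/2}\le2\sqrt L$ we get $\sum_kc_k^2\le\sigma^2$ and $\sum_kh_k^2\le16\sigma^2\lambda^2nL\le1/16$.

The parameter space is the orthogonal sum of the spaces $(\R^\Zcal)^{\otimes k}$ for $1\le k\le L$ and of a space with one basis vector $e_Q$ for each $Q$. We write $w[Q]$ for the coordinate of $w$ along $e_Q$. Put
\begin{align*}
w_Q&=\big(c_1u_Q,\ c_2u_Q^{\otimes2},\ \dots,\ c_Lu_Q^{\otimes L},\ c_*e_Q\big),\\
g_{Q,z}&=-\lambda w_Q-\big(h_1v_1(Q,z),\ \dots,\ h_Lv_L(Q,z),\ 0\big).
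\end{align*}
Then $\|w_Q\|\le1/8$, $\|g_{Q,z}\|\le1/2$ and $\frac1n\sum_{z\in Q}g_{Q,z}=-\lambda w_Q$.

Suppose that $Q\ne S$ and $z\in Q\cap S$. By \eqref{eq:tensor},
\begin{equation}\label{eq:interp}
\ip{g_{Q,z}}{w_S-w_Q}=\lambda\Big(\sum_{k=1}^Lc_k^2(1-q^k)+c_*^2\Big)-2\lambda\sigma^2(1-q^L)\le0.
\end{equation}
To see the inequality, note first that the sum is at most $\sigma^2(1-q^L)$. Next, $q\le1-1/n$ gives $1-q^L\ge L/(2n)\ge\gamma^2/4$, so also $c_*^2\le\sigma^2(1-q^L)$.

\pt{Part 2: define the loss and find the minimizer}
Let $J(Q)$ be the first of the $N$ binary columns that vanishes at every point of $Q$, and let $\varphi_Q(z)$ be the entry of $z$ in that column. If there is no such column, set $\varphi_Q=0$. Define $\ell=\ell_0+\ell_1$, where
\[
\ell_0(w,z)=\max_{Q\ni z}\ip{g_{Q,z}}{w-w_Q},\qquad
\ell_1(w,z)=\frac12\max_Q\varphi_Q(z)\,|w[Q]|.
\]
Both parts are convex and $\frac12$-Lipschitz, and $|\ell|\le2$ on the unit ball.

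Let $S$ consist of distinct points and let $z\in S$. By \eqref{eq:interp}, the maximum in $\ell_0(w_S,z)$ is attained at $Q=S$. So $\ell_0(w_S,z)=0$, and $g_{S,z}$ is a subgradient there. Also $\ell_1(w_S,z)=0$, which is the minimum value of $\ell_1(\cdot,z)$. Averaging over $z\in S$ shows that $-\lambda w_S$ is a subgradient of $\remp$ at $w_S$. Hence $\Acal_S=w_S$.

\pt{Part 3: compare two explanations of the sample}
Let $P_0$ be uniform on $\Zcal$. For $j\in[N]$, let $P_j$ be uniform on the points whose entry in column $j$ is $0$. Write $R_j$ and $\P_j$ for risk and probability under $P_j$. Let $E_j$ be the event that the sample points are distinct and $J(S)=j$. Under $P_j$, two tags collide with probability at most $1/512$, and another column vanishes with probability at most $(N-1)2^{-n}\le1/4$. Thus $\P_j(E_j)\ge0.74$.

Fix $S\in E_j$. The construction of $\ell_0$ is invariant under permutations of $\Zcal$. So $\ell_0(w_S,z)$ takes a single value in $[-1,1]$ for all $z\notin S$, and it is zero for $z\in S$. The set $S$ has mass at most $1/(256n)$ under both $P_0$ and $P_j$. The mean of $\ell_1(w_S,\cdot)$ is $c_*/4=\gamma/128$ under $P_0$, and zero under $P_j$. Therefore
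\begin{equation}\label{eq:diff}
R_0(w_S)-R_j(w_S)\ge\frac\gamma{128}-\frac1{256n}\ge\frac\gamma{256}.
\end{equation}
The events $E_j$ are disjoint, and each sample in $E_j$ is $2^n$ times as likely under $P_j$ as under $P_0$. So every $\delta$-valid $\Bcal$ satisfies
\[
\frac1N\sum_{j=1}^N\P_j\Big(E_j,\ \Bcal<R_j(\Acal_S)+\frac\gamma{256}\Big)\le\frac{2^n}N\,\P_0\big(\Bcal<R_0(\Acal_S)\big)\le4\delta\le0.2.
\]
For some $j$ we conclude that $\Bcal-R_j(\Acal_S)\ge\gamma/256$ with $\P_j$-probability at least $0.54$.
\end{proof}

\begin{rem}[gradient descent]
The same instance applies to $T$ steps of projected subgradient descent on $\remp$, started at $0$ with step size $\eta$. Suppose $\sqrt n\le\eta T\le n$, and take $\lambda=1/(\eta T)$, so that $\gamma=\eta T/n$. The number $\ip{g_{Q,z}}{w_Q}=-\lambda\|w_Q\|^2$ does not depend on $(Q,z)$. Hence, for a sample of distinct points, $-\lambda w_S$ is a subgradient of $\remp$ along the whole segment from $0$ to $w_S$. By monotonicity of subgradients, the squared distance between the $t$th iterate and $(t/T)w_S$ grows by at most $4\eta^2$ per step. The last iterate is therefore within $2\eta\sqrt T$ of $w_S$. If $T\ge(2048n)^2$, then \eqref{eq:diff} holds for it with $\gamma/512$ in place of $\gamma/256$, and its slack is at least $\eta T/(512n)$. In this range of $T$, this matches the stability bound $\mathcal{O}(\eta\sqrt T+\eta T/n)$ of \citet{bassily2020}.
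\end{rem}

\section{Conclusion}

We have determined how accurately the risk of a uniformly stable algorithm can be estimated or certified from data. In the worst case, no method improves the order of the training error with its stability error bar, even on typical samples. Better guarantees for cross-validation or for data-dependent bounds must therefore use assumptions beyond uniform stability. For the Gibbs posterior we obtained the optimal rate at every confidence level $\delta\le1/20$. For Tikhonov regularization we obtained it at constant confidence, and we leave open whether its stability term must grow with $\ln(1/\delta)$.

\end{document}
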